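# The Worst-Case Convergence Factor of the Inexact Simplified Jacobi–Davidson Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the simplified Jacobi–Davidson method for the simple smallest eigenvalue of a Hermitian matrix. The correction equation is solved by unpreconditioned conjugate gradients from a zero initial vector, and the Rayleigh quotient lies below the midpoint of the two smallest eigenvalues. We prove that every outer step reduces the angle to the eigenvector, whatever the inner tolerance. We then determine the worst one-step factor for a given matrix, Rayleigh quotient and tolerance. Unless it lies in an explicit range next to the factor of the exact Rayleigh quotient iteration, it is produced by a single inner step in a three-dimensional invariant subspace and is given by an explicit formula. Near the eigenvalue, the exception concerns only tolerances at most of the order of the eigenvalue error, and for these we find the exact asymptotic constant. We also estimate the number of inner steps.

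## 1. Introduction

Let $A$ be a Hermitian matrix with eigenvalues $\lambda_1<\lambda_2\le\dots\le\lambda_n$, where $\lambda_2<\lambda_n$, and orthonormal eigenvectors $x_1,\dots,x_n$. We seek $x_1$. Given a unit vector $u$, put $\theta=u^*Au$ and $r=Au-\theta u$. The simplified Jacobi–Davidson (JD) method [2] computes an approximate solution of
$$(I-uu^*)(A-\theta I)(I-uu^*)t=-r,\qquad t\perp u,\tag{1}$$
and replaces $u$ by the normalized vector $u+t$. If $\phi$ and $\tilde\phi$ are the angles that $u$ and $u+t$ make with $x_1$, the convergence factor of the step is
$$q=\tan\tilde\phi/\tan\phi .$$

An exact solution of (1) gives the Rayleigh quotient iteration (RQI) [3], and the two methods remain equivalent under Galerkin–Krylov inner solvers [4]. For a relative inner residual $\xi$, van den Eshof [5] proved $q\le\kappa\xi+O(\sin\phi)$, where $\kappa=(\lambda_n-\lambda_1)/(\lambda_2-\lambda_1)$. Jia and Wang [6] refined this bound using the direction of the inner residual. Bai and Miao [7] studied local quadratic and cubic convergence for Krylov solvers. Notay [8] and Hochstenbach and Notay [9] related the inner and outer residuals, and Notay [10] bounded the Rayleigh quotient in terms of an energy-norm inner error. Recent work [11, 12] treats randomized and more fully projected variants.

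Our starting point is the main theorem of Zhao and Guo [1, Theorem 3.2]. It bounds $q$ when the residual $\eta_m$ of a Galerkin–Krylov solver, such as conjugate gradients (CG), satisfies
$$\|\eta_m\|\le\xi_1\|r\|\qquad\text{or}\qquad\|\eta_m\|\le\xi_2\|r\|^2.\tag{2}$$
It requires a lower bound on the inner residual polynomial at every unwanted eigenvalue. Like the bound $\kappa\xi$, its factor need not be less than one.

In this paper we remove that requirement and find the best possible factor. We assume exact arithmetic, unpreconditioned CG started from zero, and
$$\lambda_1<\theta<(\lambda_1+\lambda_2)/2.\tag{3}$$
Write
$$\delta=\theta-\lambda_1,\quad \ell=\lambda_2-\theta,\quad L=\lambda_n-\theta,\quad \rho=\frac{\delta}{\ell},\quad \hat\rho=\frac\delta\ell+\frac\delta L .$$
Here $\rho<1$ is the worst factor of the exact RQI.

- Theorem 3.1 gives a closed-form bound on $q$ that is less than one for every tolerance. It also covers MINRES with $\xi<1$.
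- Theorem 3.2, the main result, gives an explicit number $F\ge\rho$ such that the worst factor lies between $F$ and $\max\{F,\hat\rho\}$. For each rule in (2), the worst factor equals $F$ once $\theta$ is close enough to $\lambda_1$.
- Theorem 3.3 gives the exact asymptotic constant for relative tolerances proportional to $\delta$. It shows that the term $\hat\rho$ cannot simply be omitted.

Locating the worst case in a small invariant subspace is an idea from the theory of gradient eigensolvers [13, 14]. The inequality $q<1$ is an eigenvector counterpart of the decrease of the Euclidean CG error proved by Hestenes and Stiefel [15]. Our main tool is a covariance inequality, obtained from the classical connection between Krylov subspaces and Gauss quadrature [16].

Section 2 proves this inequality. Section 3 contains the convergence results, Section 4 estimates the number of inner steps, and Section 5 discusses the scope of the results.

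## 2. Preliminaries

Assume (3), so that $r\neq0$ and $x_1^*u\ne0$. Put $M=A-\theta I$ and $B=M+\delta I$, and let $H$ be the compression of $M$ to $u^\perp$. The compression of $A$ to any plane has trace at least $\lambda_1+\lambda_2$. Hence the eigenvalues of $H$ are at least $\ell-\delta>0$, as observed in [8], and CG is well defined.

**Algorithm 1** (one outer step).

1. Compute $\theta$ and $r$.
2. Apply $m\ge1$ steps of CG to $Ht=-r$ from $t_0=0$, obtaining $t_m$ and $\eta_m=r+Ht_m$. Stop at the latest when $\eta_m=0$.
3. Replace $u$ by $(u+t_m)/\|u+t_m\|$.

The space $\mathcal K=\operatorname{span}\{u,Mu,\dots,M^mu\}$ has dimension $m+1$ and equals $\operatorname{span}\{u,r,Hr,\dots,H^{m-1}r\}$; see [1, 4]. Thus $u+t_m\in\mathcal K$ and $\eta_m\perp\mathcal K$. For any $t\perp u$,
$$M(u+t)=\eta-\tau u,\qquad \eta=r+Ht,\quad \tau=-r^*t.\tag{4}$$
For $t=t_m$ we have $\tau=t_m^*Ht_m>0$.

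The weights $w_i=(\lambda_i-\lambda_1)|x_i^*u|^2/\delta$, $i\ge2$, sum to one. For a function $g$ of $s\in[\ell,L]$, define the mean
$$\langle g\rangle=\sum_{i\ge2}w_i\,g(\lambda_i-\theta).$$
For polynomials $g$,
$$\delta\langle g\rangle=u^*Bg(M)u.\tag{5}$$
Conversely, every probability vector $(w_i)$ comes from a unit vector with Rayleigh quotient $\theta$, because $\sum_i\delta w_i/(\lambda_i-\lambda_1)<1$.

**Lemma 2.1.** *There are $v>0$ and a real polynomial $V$ of degree at most $m-1$ such that*
$$u+t_m=v\,\psi(M)u,\qquad \psi(s)=1-(s+\delta)V(s).$$
*Define*
$$p(s)=1-sV(s),\quad a=\langle V\rangle,\quad \varepsilon=\langle p\rangle,\quad k=1-\varepsilon,\quad S=\langle Vp\rangle-a\varepsilon .$$
*Then $v=1/(1-\delta a)$, $\tau=\delta vk$, and*
$$\eta_m=v\,\chi(M)u,\qquad \chi=s\psi+\delta k=(s+\delta)p-\delta\varepsilon .\tag{6}$$
*Moreover,*
$$0\le\varepsilon<1,\qquad S\ge0,\tag{7}$$
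*and $\varepsilon=0$ implies $\eta_m=0$.*

*Proof.* Let $J$ be the compression of $M$ to $\mathcal K$. We use two standard facts [16]. The projection of $g(M)u$ onto $\mathcal K$ is $g(J)u$ if $\deg g\le m+1$. Also, $u^*g(M)u=u^*g(J)u$ if $\deg g\le2m+1$.

The vector $u$ is cyclic for $J$, and $u^*Ju=0$. Together with interlacing, this shows that the eigenvalues of $J$ satisfy
$$-\delta\le\vartheta_0<0<\ell\le\vartheta_1<\dots<\vartheta_m .$$
Write $u+t_m=g(M)u$ with $\deg g\le m$. By (4) and $\eta_m\perp\mathcal K$, we have $(Jg(J)+\tau I)u=0$. Therefore
$$sg(s)+\tau=\tau\prod_{j=0}^m(1-s/\vartheta_j).$$
In particular, $g$ is real. At $s=-\delta$ the factor with $j=0$ is nonpositive and the others are positive. So $v=g(-\delta)$ satisfies $\delta v\ge\tau>0$, and $\psi=g/v$ has the stated form.

By (5), the identities $u^*(u+t_m)=1$ and $u^*M(u+t_m)=-\tau$ become $v(1-\delta a)=1$ and $\tau=\delta v\langle sV\rangle=\delta vk$. Hence $0<k\le1$, and (6) follows from (4).

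Let $z_j$ be a unit eigenvector of $J$ for $\vartheta_j$, and put $\omega_j=(\vartheta_j+\delta)|z_j^*u|^2/\delta\ge0$. The quadrature rule with nodes $\vartheta_j$ and weights $\omega_j$ reproduces $\langle\cdot\rangle$ on polynomials of degree at most $2m$. Since $\chi(\vartheta_j)=0$,
$$p(\vartheta_j)=\frac{\delta\varepsilon}{\vartheta_j+\delta}\quad\text{if }\omega_j>0,\qquad 
V(\vartheta_j)=\frac k{\vartheta_j}+\frac{\varepsilon}{\vartheta_j+\delta}\quad\text{if }j\ge1 .$$
Both sequences are nonincreasing in $j$.

It remains to examine $V(\vartheta_0)$. The polynomial $V$ interpolates $k/s+\varepsilon/(s+\delta)$ at $\vartheta_1,\dots,\vartheta_m$. The divided differences of this function alternate in sign, so Newton's formula reads
$$V(s)=\sum_{j=0}^{m-1}c_j\prod_{i=1}^j(\vartheta_i-s),\qquad c_j>0.$$
Thus $V(\vartheta_0)\ge V(\vartheta_1)$. Consequently,
$$S=\frac12\sum_{i,j}\omega_i\omega_j\big(V(\vartheta_i)-V(\vartheta_j)\big)\big(p(\vartheta_i)-p(\vartheta_j)\big)\ge0 .$$
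Finally, if $\varepsilon=0$, the quadrature rule gives $\langle p^2\rangle=0$, and then $\eta_m=vBp(M)u=0$. ∎

We also use the quantities
$$\mu=\langle s\rangle,\quad W=\langle sp^2\rangle,\quad U=\Big\langle\frac{\psi^2}{s+\delta}\Big\rangle,\quad N=2a-\langle(s+\delta)V^2\rangle .$$

**Lemma 2.2.** *We have $\langle g\chi\rangle=0$ for every polynomial $g$ of degree at most $m-1$. Furthermore,*
$$\langle sp\rangle=0,\quad\langle p^2\rangle=\varepsilon+\delta S,\quad\langle sV^2\rangle=ak-S,\quad\langle s^2V^2\rangle=k+\delta S,\tag{8}$$
$$\|r\|^2=\delta\mu,\qquad\|\eta_m\|^2=\delta v^2\big[W+\delta(\langle p^2\rangle-\varepsilon^2)\big],\tag{9}$$
$$\|u+t_m\|^2=v^2(1-\delta N),\qquad U+N=\Big\langle\frac1{s+\delta}\Big\rangle,\qquad q^2=\frac U{U+N},\tag{10}$$
$$a\ge1/L,\qquad N\ge(1-\rho)a>0.\tag{11}$$

*Proof.* The first assertion expresses $\eta_m\perp Bg(M)u$. The choice $g=1$ gives $\langle sp\rangle=0$, and the choice $g=V$ gives $\langle p(1-p)\rangle+\delta S=0$. The rest of (8) follows from $sV=1-p$.

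Next, $\|r\|^2=u^*BMu=\delta\mu$. Since $\eta_m\perp u$, equation (6) gives $\|\eta_m\|^2=v\,\eta_m^*Bp(M)u=\delta v^2\langle p\chi\rangle$. This proves (9).

The first two identities in (10) follow by expanding $\psi^2$. The third holds because $\psi(-\delta)=1$ and $|x_i^*u|^2=\delta w_i/(\lambda_i-\lambda_1)$.

By (7) and (8), $k\le\langle s^2V^2\rangle\le L\langle sV^2\rangle\le Lak$. Also, $\langle(s+\delta)V^2\rangle\le(1+\rho)\langle sV^2\rangle\le(1+\rho)a$. These two chains give (11). ∎

We now describe the vectors that will turn out to be extremal. Put
$$P=\ell+L,\qquad Q=\ell L,$$
so that $\hat\rho=\delta P/Q$. For $b\in[\ell,L]$, let $u_b\in\operatorname{span}\{x_1,x_2,x_n\}$ be a unit vector with Rayleigh quotient $\theta$ and weights
$$w_2=\frac{L(b-\ell)}{b(L-\ell)},\qquad w_n=\frac{\ell(L-b)}{b(L-\ell)}.$$
Let $r_b$, $\eta_b$ and $q_b$ be the outer residual, inner residual and convergence factor obtained from $u_b$ with **one** CG step.

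**Lemma 2.3.** *For $u_b$ and $m=1$ we have $\mu=Q/b$, $a=\mu/(P\mu-Q)$, $k=a\mu$ and $S=0$. Moreover,*
$$\|r_b\|^2=\frac{\delta Q}b,\qquad\frac{\|\eta_b\|^2}{\|r_b\|^2}=\frac{(b+\delta)(b-\ell)(L-b)}{b\,(P-b-\delta)^2},\tag{12}$$
$$q_b^2=\frac{L(L+\delta)(b-\ell)(L-b-\delta)^2+\ell(\ell+\delta)(L-b)(b+\delta-\ell)^2}{(P-b)^2\,\big[L(L+\delta)(b-\ell)+\ell(\ell+\delta)(L-b)\big]}.\tag{13}$$

*Proof.* The weights give $\mu=Q/b$ and $\langle s^2\rangle=P\mu-Q$. Since $V=a$ is constant, $S=0$ and $k=a\mu$. The identity $\langle sp\rangle=0$ gives $a=\mu/(P\mu-Q)=1/(P-b)$. Hence $p(\ell)=(L-b)/(P-b)$ and $p(L)=(\ell-b)/(P-b)$, so that
$$W=\frac{Q(b-\ell)(L-b)}{b(P-b)^2},\qquad\langle p^2\rangle-\varepsilon^2=\frac Wb .$$
Substitution into (9) and (10), with $\psi=p-\delta a$, gives (12) and (13). ∎

## 3. Worst-Case Convergence Analysis of the JD Iteration

For comparison, we first recall the estimate that holds for an arbitrary inner solver.

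**Lemma 3.1** (see [5]). *If $t\perp u$ and $\|r+Ht\|\le\xi\|r\|$, then $\tan\tilde\phi\le\kappa\xi\sin\phi+O(\sin^2\phi)$ as $\phi\to0$.*

This guarantees a smaller angle only when $\xi<1/\kappa$. For CG and MINRES that restriction is unnecessary.

**Theorem 3.1.** *Assume (3). If $\|\eta_m\|\le\xi\|r\|$ in Algorithm 1, for any $\xi\ge0$, then*
$$q^2\le\frac{\rho^2+\nu^2}{1+\nu^2}<1,\qquad\nu=\frac{\xi L}{\ell\sqrt{1-\rho}}.\tag{14}$$
*Independently of $\xi$ and $m$, we also have $q^2\le1-(1-\rho)/\kappa$.*

*If MINRES replaces CG and $\xi<1$, then (14) holds with $\nu/\sqrt{1-\xi^2}$ in place of $\nu$.*

*Proof.* Consider a convex combination $t=\sum_{j=0}^m\gamma_jt_j$ of CG iterates with $\gamma_0<1$, and put $y=u+t$. Let $v_j$ be the number given by Lemma 2.1 for $t_j$, with $v_0=1$, and put $v=\sum\gamma_jv_j$. Then $x_1^*y=v\,x_1^*u$ and $0\le\tau\le\delta v$. By (11),
$$v\ge1+(1-\gamma_0)\delta/L .$$

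By (10) and (11), $\|u+t_j\|^2\le v_j(1-\rho+\rho v_j)$, and this also holds for $j=0$. The square root of the right side is a concave function of $v_j$. Hence $\|y\|^2\le v(1-\rho+\rho v)$.

Put $X=|x_1^*y|^2$, so that $v^2=X(1+\tan^2\phi)$ and $\|y\|^2=X(1+\tan^2\tilde\phi)$. Then
$$X\tan^2\phi\,(1-q^2)=v^2-\|y\|^2\ge(1-\rho)v(v-1)\ge\frac{(1-\rho)(1-\gamma_0)\delta}L.\tag{15}$$
On the other hand, (4) gives
$$X(\delta^2+\ell^2\tan^2\tilde\phi)\le\|My\|^2=\|\eta\|^2+\tau^2\le\|\eta\|^2+\delta^2X(1+\tan^2\phi).$$
If $\|\eta\|\le\xi\|r\|$, then $\|r\|^2\le\delta L$ yields $X\tan^2\phi\,(q^2-\rho^2)\le\xi^2\delta L/\ell^2$. Combining this with (15), we obtain
$$q^2-\rho^2\le\frac{\nu^2}{1-\gamma_0}\,(1-q^2).$$

For CG we take $\gamma_m=1$ and obtain (14). MINRES agrees with CG if the $m$th CG residual vanishes. Otherwise, since the CG residuals are orthogonal, the MINRES iterate is the convex combination with $\gamma_j$ proportional to $\|\eta_j\|^{-2}$; see [17]. In that case $\gamma_0=\|\eta\|^2/\|r\|^2\le\xi^2$.

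Finally, for CG, (10) and (11) give $1-q^2\ge(1-\rho)(\ell+\delta)/L\ge(1-\rho)/\kappa$. ∎

**Corollary 3.1.** *If the starting vector satisfies (3), then under Algorithm 1 the quantity $\tan\phi$ decreases at every step until it vanishes, and tends to zero at least linearly. This holds for any choice of the inner step numbers. Under the second rule in (2), the convergence is at least quadratic.*

*Proof.* By (4), $(u+t_m)^*M(u+t_m)=-\tau<0$. Thus $\theta$ and $\rho$ decrease, and Theorem 3.1 applies at every step. The last assertion follows from $q\le\rho+\nu$, $\rho=O(\sin^2\phi)$ and $\|r\|=O(\sin\phi)$. ∎

The range (3) cannot be enlarged. If $u\in\operatorname{span}\{x_1,x_2\}$ and $(\lambda_1+\lambda_2)/2<\theta<\lambda_2$, the first Galerkin iterate is exact and gives $q=\delta/\ell>1$. At the midpoint, that iterate does not exist.

We turn to the best possible factor. Let $f\ge0$ be a nondecreasing function, and consider the stopping rule
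$$\|\eta_m\|\le f(\|r\|).\tag{16}$$
Both rules in (2) have this form. For the given matrix $A$, let $q_{\max}(\theta,f)$ be the supremum of $q$ in Algorithm 1 over all unit vectors with Rayleigh quotient $\theta$ and all $m$ satisfying (16). Using (12) and (13), define
$$F(\theta,f)=\sup\{q_b:\ \ell\le b\le L,\ \|\eta_b\|\le f(\|r_b\|)\}.$$
The choice $b=L$ gives $\eta_b=0$ and $q_b=\rho$. Hence $F\ge\rho$.

**Theorem 3.2.** *Assume (3). If a step of Algorithm 1, with any $m$, has $q>\hat\rho$, then there is $b\in(\ell,L)$ such that*
$$\|r_b\|\ge\|r\|,\qquad\|\eta_b\|\le\|\eta_m\|,\qquad q_b\ge q.\tag{17}$$
*Consequently, for every nondecreasing $f\ge0$,*
$$F\le q_{\max}\le\max\{F,\hat\rho\}\le(1+\ell/L)\,F.\tag{18}$$
*In particular, $q_{\max}=F$ whenever $F\ge\hat\rho$.*

*Proof.* Since $\hat\rho=(1+\ell/L)\rho$, (18) follows from (17) and the definitions. Suppose that $q>\hat\rho$. Theorem 3.1 shows that $\hat\rho<1$ and $\eta_m\ne0$. By Lemma 2.1, $\varepsilon>0$.

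*Step 1: choice of $b$.* Since $\langle sp\rangle=0$, we have $\varepsilon=\langle p\,(1-\mu s/\langle s^2\rangle)\rangle$. The Cauchy–Schwarz inequality and the bound $s^2\le Ps-Q$ on $[\ell,L]$ give
$$0<\varepsilon':=\frac{\varepsilon^2}{\langle p^2\rangle}\le1-\frac{\mu^2}{\langle s^2\rangle}\le1-\frac{\mu^2}{P\mu-Q}.$$
The last expression vanishes at $\mu=\ell$ and at $\mu=L$. Therefore $\ell<\mu<L$, and there is $\mu'\in[\mu,L)$ with
$$\varepsilon'=1-\frac{\mu'^2}{P\mu'-Q}.$$
Take $b=Q/\mu'$, and mark by a prime the quantities belonging to one CG step from $u_b$. By Lemma 2.3 this agrees with the symbols $\mu'$ and $\varepsilon'$ already introduced, and $S'=0$. From (7) and (8),
$$\varepsilon'\le\varepsilon\le\langle p^2\rangle,\qquad0\le\varepsilon-\varepsilon'=k'-k=\frac{\varepsilon\delta S}{\varepsilon+\delta S}\le\delta S.\tag{19}$$

*Step 2: comparison of the residuals.* Since $\mu'\ge\mu$, (9) gives $\|r_b\|\ge\|r\|$.

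Apply the Cauchy–Schwarz inequality with weight $s-\ell$ to $\langle(s-\ell)p\rangle=-\ell\varepsilon$. The result is
$$W\ge\ell\langle p^2\rangle+\frac{\ell^2\varepsilon^2}{\mu-\ell}.$$
For $u_b$ equality holds, because only the point $s=L$ then carries weight. So (19) and $\mu\le\mu'$ give $W\ge W'$. Also,
$$\langle p^2\rangle-\varepsilon^2=\langle p^2\rangle(1-\varepsilon')\ge\varepsilon'(1-\varepsilon'),$$
and the right side is the corresponding quantity for $u_b$.

Next, $k^2=\langle sV\rangle^2\le\mu\langle sV^2\rangle=\mu(ak-S)$. Using (19), $k\le1$ and $\delta<\mu$, we find
$$a\ge\frac k\mu+\frac Sk\ge\frac{k'-\delta S}\mu+S\ge\frac{k'}{\mu'}=a'.$$
Hence $v\ge v'$. Now (9) gives $\|\eta_m\|\ge\|\eta_b\|$.

*Step 3: two bounds that are exact for $u_b$.* Put $G=(\ell+\delta)(L+\delta)=Q(1+\hat\rho)+\delta^2$. From $\psi=p-\delta V$, (8) and the definition of $N$,
$$\langle\psi^2\rangle=\varepsilon+\delta ak-\delta N,\qquad\langle s\psi^2\rangle=W+\delta^2(ak+S).$$
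On $[\ell,L]$ we have $G/(s+\delta)\le P+\delta-s$. Multiplying by $\psi^2$ and taking means gives
$$GU+\delta(P+\delta)N\le Y:=(P+\delta)\varepsilon+P\delta ak-W-\delta^2S.\tag{20}$$
Similarly, $Q\le Ps-s^2$ and (8) give $Q\langle V^2\rangle\le P(ak-S)-k-\delta S$. Thus
$$N\ge Z:=a(2-k-\hat\rho k)+\frac{\delta k+GS}Q.\tag{21}$$
Both pointwise inequalities are equalities at $s=\ell$ and $s=L$. Therefore (20) and (21) are equalities for $u_b$.

*Step 4: comparison of the factors.* Set $\Xi=GU/N+\delta(P+\delta)$. Since $U/N=q^2/(1-q^2)>\hat\rho^2/(1-\hat\rho^2)$,
$$\Xi>\frac{Q\hat\rho^2}{1-\hat\rho}+Q\hat\rho=\frac{P\delta}{1-\hat\rho}.\tag{22}$$
By (20) and (21), $Y\ge\Xi N\ge\Xi Z$. We can write
$$Y-\Xi Z=(P+\delta)\varepsilon-\frac{\Xi\delta}Qk-\Big(\delta^2+\frac{\Xi G}Q\Big)S-W-a\,\Phi(k),$$
where $\Phi(k)=2\Xi-\big(\Xi(1+\hat\rho)+P\delta\big)k$. The same formula, with the same $\Xi$, holds for $Y'-\Xi Z'$.

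The function $\Phi$ is decreasing, and $\Phi(1)>0$ by (22). As $k\le k'\le1$ and $a\ge a'>0$, it follows that $a\Phi(k)\ge a'\Phi(k')$. Together with $W\ge W'$, (19) and (22), this gives
$$\begin{aligned}(Y-\Xi Z)-(Y'-\Xi Z')&\le\Big(P+\delta+\frac{\Xi\delta}Q\Big)\delta S-\Big(\delta^2+\frac{\Xi G}Q\Big)S\\&=\big(P\delta-\Xi(1+\hat\rho)\big)S\le0 .\end{aligned}$$
By the equality cases in Step 3,
$$0\le Y'-\Xi Z'=GN'\Big(\frac{U'}{N'}-\frac UN\Big).$$
In view of (10), this says that $q_b\ge q$. ∎

The next theorem treats relative tolerances of order $\delta$. These give cubic convergence, and for them (18) can leave a gap.

**Theorem 3.3.** *Fix $A$ and $c\ge0$. Let $\mathcal D=\{\lambda_i-\lambda_1:i\ge2\}$ and $f(x)=c\delta x$. Then*
$$\lim_{\theta\downarrow\lambda_1}\frac{q_{\max}(\theta,f)^2}{\delta^2}=\max_{\substack{d,d'\in\mathcal D\\ d\ne d'}}\Big(\frac1{d^2}+\frac{c^2d^2}{d'^2}\Big).\tag{23}$$

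*Proof.* For $d\in\mathcal D$, let $w_d$ be the total weight at $s=d-\delta$.

*Upper bound.* Take any sequence of steps satisfying (16) with $\delta\to0$. By (9) and $v\ge1$, we have $W\le c^2\delta^2\mu$. In particular, $\varepsilon\to0$. Passing to a subsequence, we may assume that $m$ is constant and that
$$w_d\to\bar w_d,\qquad\sqrt{w_d}\,p(d-\delta)/\delta\to e_d,\qquad\sum_d d\,e_d^2\le c^2\sum_d d\,\bar w_d .$$

Let $\mathcal E=\{d:\bar w_d>0\}$. For $d\in\mathcal E$ we have $p(d-\delta)\to0$. Since $\deg p\le m$ and $p(0)=1$, Lagrange interpolation forces $|\mathcal E|\le m$. Dividing $\langle g\chi\rangle=0$ by $\delta$ and passing to the limit, we get
$$\sum_{d\in\mathcal E}\sqrt{\bar w_d}\,d\,e_d\,g(d)=0\qquad(\deg g\le m-1).$$
Hence $e_d=0$ on $\mathcal E$. Since $\psi=p-\delta(1-p)/s$, (10) now gives
$$\frac{q^2}{\delta^2}\to\frac{\sum_{d\notin\mathcal E}e_d^2/d+\sum_{d\in\mathcal E}\bar w_d/d^3}{\sum_{d\in\mathcal E}\bar w_d/d}.$$

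If $\mathcal E=\mathcal D$, this limit is at most $\max d^{-2}$. Otherwise, let $d'$ be the least element of $\mathcal D\setminus\mathcal E$. The first sum in the numerator is at most $(c/d')^2\sum d\,\bar w_d$. So the limit is at most a weighted mean of the numbers $d^{-2}+c^2d^2/d'^2$ with $d\in\mathcal E$.

*Lower bound.* Fix $d\ne d'$ and $h\ge0$. Take $m=1$, $w_{d'}=h\delta^2$ and $w_d=1-h\delta^2$. Then $a=\langle s\rangle/\langle s^2\rangle=1/(d-\delta)+O(\delta^2)$. Hence $p(d-\delta)=O(\delta^2)$ and $p(d'-\delta)\to1-d'/d$. By (9) and (10),
$$\frac{\|\eta_1\|^2}{\delta^2\|r\|^2}\to c_h^2:=\frac{hd'}d\Big(1-\frac{d'}d\Big)^2,\qquad\frac{q^2}{\delta^2}\to\frac1{d^2}+\frac{c_h^2d^2}{d'^2}.$$
If $c>0$, let $c_h$ increase to $c$. If $c=0$, take $h=0$, for which $\eta_1=0$. ∎

**Remark 3.1.** Suppose that $\mathcal D$ has at least three elements and that $c>0$ is small. The maximum in (23) is then attained only at the two smallest elements of $\mathcal D$. Applying (23) also to the restriction of $A$ to $\operatorname{span}\{x_1,x_2,x_n\}$, we see that $q_{\max}>F$ for small $\delta$. Thus Theorem 3.2 does need an exceptional range.

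Near the eigenvalue, neither rule in (2) falls in that range.

**Corollary 3.2.** *Fix $A$ and $\xi_1,\xi_2>0$. For each rule in (2), $q_{\max}=F$ for all $\theta$ sufficiently close to $\lambda_1$. For the first rule,*
$$\lim_{\theta\downarrow\lambda_1}q_{\max}=\max_{\substack{z>0\\ R(z)\le\xi_1}}R(z)\sqrt{\frac{\kappa^2z^2+1}{\kappa^2+z^2}},\qquad R(z)=\frac{(\kappa-1)z}{1+\kappa z^2}.\tag{24}$$
*For the second rule, $q_{\max}/\sqrt\delta\to\xi_2\,\kappa\sqrt{\lambda_n-\lambda_1}$.*

*Proof.* Put $d=\lambda_n-\lambda_1$, $d'=\lambda_2-\lambda_1$ and $c=2/d$. Since $\|r\|\ge\sqrt{\delta\ell}$, both rules in (2) are implied by $\|\eta_m\|\le c\delta\|r\|$ when $\delta$ is small. For this pair $d,d'$, the vectors in the lower bound of Theorem 3.3 can be taken from the family $u_b$. Therefore
$$\liminf F/\delta\ge2/d'>1/d'+1/d=\lim\hat\rho/\delta ,$$
and Theorem 3.2 gives $q_{\max}=F$ for small $\delta$.

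Substitute $b=(L+\ell z^2)/(1+z^2)$ in (12) and (13). As $\delta\to0$, the ratio $\|\eta_b\|/\|r_b\|$ tends to $R(z)$, and $q_b$ tends to the function maximized in (24), both uniformly on $[0,\infty]$. The function $R$ increases strictly and then decreases strictly. So every point with $R\le\xi_1$ is a limit of points with $R<\xi_1$, and (24) follows.

For the second rule, the upper bound follows from $q\le\rho+\nu$ with $\xi=\xi_2\sqrt{\delta L}$. For the lower bound, take $b=\ell+h\delta$ with $h>0$. Then
$$\frac{\|r_b\|^2}\delta\to d,\qquad\frac{\|\eta_b\|^2}{\delta\|r_b\|^2}\to\frac{h(d-d')}{d^2},\qquad\frac{q_b^2}\delta\to\frac{h(d-d')}{d'^2}.$$
Now let $h(d-d')/d^2$ increase to $\xi_2^2d$. ∎

For $\kappa=100$, the limit (24) is about $0.985$ when $\xi_1=0.1$ and about $0.70$ when $\xi_1=0.01$. Lemma 3.1 gives $10$ and $1$. If $\kappa\to\infty$ with $\kappa\xi_1=\nu$ fixed, the choice $z=\kappa/\nu$ and Theorem 3.1 show that (24) tends to $\nu/\sqrt{1+\nu^2}$. So the closed form (14) is sharp in this limit.

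**Remark 3.2.** The constant printed in [1, (31)] can be smaller than the true factor. Take $A=\operatorname{diag}(0,1,100)$, $m=1$, $\xi_1=0.02$ and
$$u=x_1\cos\phi+\frac{2x_2+x_3}{\sqrt5}\sin\phi .$$
As $\phi\to0$ this corresponds to $z=50$, so $\|\eta_1\|/\|r\|\to R(50)<0.02$ and $q\to0.885\ldots$. Hypothesis (32) of [1] holds for small $\phi$, since its left side has a positive limit and its right side tends to zero. Yet the factor in [1, (31)] tends to about $0.365$. The difficulty lies in [1, (39)], where the modulus of a mean of terms of both signs is bounded below by the least modulus of a term. Our proofs do not use that estimate.

## 4. Estimate for the Inner Iteration Number

The estimate in [1, Theorem 4.2] concerns the outer residual. It passes from the energy norm to the Euclidean norm and so contains the logarithm of a condition number. For the angle this logarithm can be avoided, by a weighted polynomial in the spirit of Bernstein and Szegő [18].

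**Theorem 4.1.** *Assume (3), and let $\zeta=(\sqrt L-\sqrt\ell)/(\sqrt L+\sqrt\ell)$. Then Algorithm 1 satisfies*
$$q\le\rho+(1+\rho)\frac{2(1+\zeta)\zeta^m}{1-\zeta^{m+1}}.\tag{25}$$
*In particular, for $0<\sigma<1$, we have $q\le\rho+\sigma$ whenever $m\ge\frac12\sqrt{L/\ell}\,\ln(9/\sigma)$.*

*Proof.* With $T_j$ the Chebyshev polynomials, let
$$\pi(s)=\frac1C\sum_{j=0}^m\zeta^{m-j}\,T_j\Big(\frac{P-2s}{L-\ell}\Big),$$
where $C$ is chosen so that $\pi(0)=1$. Then $\pi(-\delta)\ge1$. Since $T_j(P/(L-\ell))\ge\zeta^{-j}/2$,
$$C\ge\frac{1-\zeta^{2m+2}}{2\zeta^m(1-\zeta^2)}.$$
For $s\in[\ell,L]$ write $(P-2s)/(L-\ell)=\cos\beta$. Then
$$\sqrt{\frac s\ell}=\frac{|1-\zeta e^{-i\beta}|}{1-\zeta},\qquad C\pi(s)=\operatorname{Re}\frac{e^{im\beta}\big(1-(\zeta e^{-i\beta})^{m+1}\big)}{1-\zeta e^{-i\beta}} .$$
Consequently,
$$\sqrt{s/\ell}\,|\pi(s)|\le\frac{2(1+\zeta)\zeta^m}{1-\zeta^{m+1}}.\tag{26}$$

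The polynomial $\tilde\chi=\big(k(s+\delta)+\varepsilon s/\pi(-\delta)\big)\pi$ agrees with $\chi$ at $0$ and at $-\delta$. Thus $\tilde\chi-\chi=s(s+\delta)g$ with $\deg g\le m-1$, and the orthogonality in Lemma 2.2 gives
$$\Big\langle\frac{\chi^2}{s(s+\delta)}\Big\rangle\le\Big\langle\frac{\tilde\chi^2}{s(s+\delta)}\Big\rangle .$$
Let $\|g\|_*^2=\langle g^2/(s+\delta)\rangle/\langle1/(s+\delta)\rangle$. By (6) and (10),
$$q=\|\psi\|_*\le\|\delta k/s\|_*+\|\chi/s\|_*\le\rho+\big\|\tilde\chi/\sqrt{\ell s}\big\|_* .$$
On $[\ell,L]$ we have $|\tilde\chi|\le(1+\rho)s|\pi|$, so (26) proves (25).

Finally, $\zeta\le\exp(-2\sqrt{\ell/L})$. The stated condition on $m$ therefore gives $\zeta^m\le\sigma/9$, and the last term of (25) is then at most $\sigma$. ∎

## 5. Concluding Remarks

Under (3), the simplified JD method with CG reduces the angle at every step, with no condition on the residual polynomial. Near the eigenvalue, its worst factor under either rule in (2) is given exactly by (12) and (13). It depends on the matrix only through $\lambda_1$, $\lambda_2$ and $\lambda_n$.

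These are one-step results, and we do not claim that the worst factor can recur at consecutive steps. When $F<\hat\rho$, we have the enclosure (18) and the limit (23), but no exact formula at a fixed $\theta$. The proofs use the polynomial structure of the inner iteration and the position of $\lambda_1$ at the end of the spectrum. They do not cover preconditioning or interior eigenvalues.

## References

[1] J. Zhao and P. Guo, "A study on the convergence analysis of the inexact simplified Jacobi–Davidson method," *Journal of Mathematics*, 2021.

[2] G. L. G. Sleijpen and H. A. van der Vorst, "A Jacobi–Davidson iteration method for linear eigenvalue problems," *SIAM J. Matrix Anal. Appl.*, vol. 17, pp. 401–425, 1996.

[3] B. N. Parlett, *The Symmetric Eigenvalue Problem*, SIAM, 1998.

[4] V. Simoncini and L. Eldén, "Inexact Rayleigh quotient-type methods for eigenvalue computations," *BIT*, vol. 42, pp. 159–182, 2002.

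[5] J. van den Eshof, "The convergence of Jacobi–Davidson iterations for Hermitian eigenproblems," *Numer. Linear Algebra Appl.*, vol. 9, pp. 163–179, 2002.

[6] Z. Jia and Z. Wang, "A convergence analysis of the inexact Rayleigh quotient iteration and simplified Jacobi–Davidson method for the large Hermitian matrix eigenproblem," *Sci. China Ser. A*, vol. 51, pp. 2205–2216, 2008.

[7] Z.-Z. Bai and C.-Q. Miao, "On local quadratic convergence of inexact simplified Jacobi–Davidson method," *Linear Algebra Appl.*, vol. 520, pp. 215–241, 2017.

[8] Y. Notay, "Combination of Jacobi–Davidson and conjugate gradients for the partial symmetric eigenproblem," *Numer. Linear Algebra Appl.*, vol. 9, pp. 21–44, 2002.

[9] M. E. Hochstenbach and Y. Notay, "Controlling inner iterations in the Jacobi–Davidson method," *SIAM J. Matrix Anal. Appl.*, vol. 31, pp. 460–477, 2009.

[10] Y. Notay, "Convergence analysis of inexact Rayleigh quotient iteration," *SIAM J. Matrix Anal. Appl.*, vol. 24, pp. 627–644, 2003.

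[11] L. Grigori, T. Park, and I. Simunec, "Randomized Jacobi–Davidson method," arXiv:2609.29651, 2026.

[12] J. Huang, "JD-V: A new variant of Jacobi–Davidson method for large Hermitian eigenproblems," arXiv:2607.10635, 2026.

[13] A. V. Knyazev and A. L. Skorokhodov, "On exact estimates of the convergence rate of the steepest ascent method in the symmetric eigenvalue problem," *Linear Algebra Appl.*, vol. 154–156, pp. 245–257, 1991.

[14] A. V. Knyazev and K. Neymeyr, "A geometric theory for preconditioned inverse iteration III," *Linear Algebra Appl.*, vol. 358, pp. 95–114, 2003.

[15] M. R. Hestenes and E. Stiefel, "Methods of conjugate gradients for solving linear systems," *J. Res. Nat. Bur. Standards*, vol. 49, pp. 409–436, 1952.

[16] G. H. Golub and G. Meurant, *Matrices, Moments and Quadrature with Applications*, Princeton University Press, 2010.

[17] L. Zhou and H. F. Walker, "Residual smoothing techniques for iterative methods," *SIAM J. Sci. Comput.*, vol. 15, pp. 297–312, 1994.

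[18] G. Szegő, *Orthogonal Polynomials*, 4th ed., American Mathematical Society, 1975.
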